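\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[top=26mm, bottom=26mm, left=30mm, right=30mm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\T}{^{\rm t}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{\large Approximation of structured matrices via products and entries:\\ the optimal trade-off}

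\vspace{4mm}

\begin{minipage}{125mm}
\textbf{Abstract:} A hierarchically semi-separable matrix can be factorized in linear time from a few matrix-vector products and a linear number of its entries. This paper determines what the same two kinds of access achieve for arbitrary structures. For any family of $e^{s}$ matrices and any $m\leq\sqrt{s}$, about $m$ products and $s^{2}/m^{2}$ entries suffice to find a nearly best approximation from the family to any given matrix. Up to logarithmic factors, this trade-off is optimal. In particular, every $N\times N$ matrix that has a multiplication algorithm of nearly linear cost can be recovered from about $N^{1/3}$ products and $N^{4/3}$ entries. For butterfly matrices of fixed rank, the arithmetic can be made equally cheap: a quasi-optimal butterfly factorization is computed in $O(N^{4/3})$ operations, where earlier methods with a guarantee need order $N^{3/2}$. The exponent $4/3$ cannot be lowered.
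\end{minipage}
\end{center}

\section{Introduction}

Many of the dense matrices of scientific computing come with two subroutines. One applies the matrix or its transpose to a vector, and the other evaluates a single entry. Martinsson \cite{M08} showed that the two work well in combination. If an $N\times N$ matrix is ``Hierarchically Semi-Separable'' (HSS) of rank $k$, then $O(k)$ products and $O(Nk)$ entries yield its complete factorization in $O(Nk^{2})$ operations. The products locate the informative entries, and these entries are then evaluated directly. It is natural to ask how much of this conclusion is due to the HSS property, and how much would remain for any matrix with a fast multiplication algorithm.

Later theory has mostly treated products alone. For hierarchical matrices, the entries turned out to be dispensable \cite{LLY,LM}, and quasi-optimal error bounds are now known \cite{HSS,Y}. For an arbitrary family of $e^{s}$ matrices, Amsel et al.~\cite{Learn} proved that about $\sqrt{s}$ products suffice to come within a factor $3+\varepsilon$ of the best approximation, and that about $\sqrt{s}$ may be needed. (An update to \cite{Learn} reports the factor $1+\varepsilon$.) For a structure with about $N$ parameters, products alone may therefore take time $N^{3/2}$. Entries alone take time $N^{2}$, since even one isolated nonzero must be searched for.

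The main example in which these barriers are met in practice is the class of butterfly matrices \cite{MB,OWR,Li}, which represent Fourier integral operators, high-frequency scattering operators and special function transforms. A butterfly approximation within a factor $O(\sqrt{\log N})$ of the best one can be computed from all $N^{2}$ entries \cite{Le,Per}. The methods based on products use order $\sqrt{N}$ of them and order $N^{3/2}$ operations \cite{Li,Liu,Per}, and this number of products is necessary \cite{Learn}. Methods that sample entries can run in $O(N\log N)$ time \cite{PHY}, but they can fail on matrices that are exactly of butterfly form.

This paper determines the cost of structured approximation when both subroutines are available. As in \cite{M08}, let $T_{\rm mult}$, $T_{\rm entry}$ and $T_{\rm flop}$ be the costs of a product, an entry and an arithmetic operation. We prove three results.

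The first (Theorem \ref{thm:main}) holds for every family $\cF$ of at most $e^{s}$ matrices, every matrix $A$, and every $m$ between $1$ and $\sqrt{s}$. A member of $\cF$ whose Frobenius distance to $A$ is within a factor $1+\varepsilon$ of the least possible, apart from a term $\delta\|A\|$, can be found at an access cost of
\begin{equation}
\label{eq:law}
T_{\rm mult}\times m\;+\;T_{\rm entry}\times \frac{s^{2}}{m^{2}},
\end{equation}
up to a fixed power of $\varepsilon^{-1}\log(N/\delta)$. We may take $\cF$ to consist of all matrices that can be applied in nearly linear time. The choice $m=N^{1/3}$ then gives an access cost of about $N^{4/3}$, with no assumption on the ranks of any blocks. This result counts accesses to $A$ only. The algorithm searches through $\cF$.

The second (Theorem \ref{thm:bf}) counts all operations. For every $A$, a butterfly approximation of rank $k$ within a factor $O(\sqrt{\log N})$ of the best one can be computed in time
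\begin{equation}
\label{eq:bfcost}
T_{\rm total}\sim T_{\rm mult}\times k^{2/3}N^{1/3}+T_{\rm entry}\times k^{2/3}N^{4/3}
+T_{\rm flop}\times\bigl(k^{5/3}N^{4/3}+k^{3}N\bigr).
\end{equation}
To our knowledge, this is the first method with an exponent below $3/2$ that is guaranteed to recover every butterfly matrix.

The third (Theorem \ref{thm:lower}) is that the trade-off (\ref{eq:law}) is optimal up to logarithms, and that butterfly matrices of fixed rank already realize the worst case. The bound applies to adaptive randomized algorithms in exact arithmetic, even those that lose a polynomial factor in accuracy. Thus the linear complexity of \cite{M08} does not extend to all butterfly matrices, and the correct exponent for them is $4/3$.

\section{Preliminaries}

This section fixes the model of access and collects the tools that we need. None of the results in it is new in substance.

\subsection{Notation}
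Matrices are real. We write $\ip{X}{Z}=\tr(X\T Z)$, and let $\|X\|$ be the \textit{Frobenius} norm and $\|X\|_{2}$ the operator norm. We set $\dist(A,\cF)=\inf_{B\in\cF}\|A-B\|$, and let $\tau_{k}(X)$ be the distance from $X$ to the matrices of rank at most $k$. Submatrices are written $X(I,J)$, $X(i,:)$, and so on.

An algorithm learns about $A$ through \textit{products} $x\mapsto Ax$ or $x\mapsto A\T x$, and through \textit{entries} $(i,j)\mapsto A(i,j)$. Each request, and the output, may be any Borel function of the earlier answers and of a random seed. Access to $A$ gives access at the same cost to $A-B$ for any known $B$, and to any matrix obtained by selecting and rescaling rows or columns.

\subsection{Gaussian sampling}
Let $G$ be a standard Gaussian matrix with $g$ columns. For unit vectors $x,y$ and $0<\theta\leq1$, the $\chi^{2}$ tail bound and polarization give
\begin{equation}
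\label{eq:JL}
\Pr\bigl[\,|x\T GG\T y/g-x\T y|>\theta\,\bigr]\leq4e^{-g\theta^{2}/8}.
\end{equation}
Suppose that $X$ has $N$ rows and that $g\geq32\log(4N/\gamma)$. With probability at least $1-\gamma$, every squared row norm of $XG/\sqrt{g}$ is then between $1/2$ and $3/2$ times that of $X$. In that case the probabilities $p_{i}=\|X(i,:)\,G\|^{2}/\|XG\|^{2}$ satisfy
\begin{equation}
\label{eq:rowprob}
\|X(i,:)\|^{2}\leq3\,\|X\|^{2}\,p_{i}\qquad\mbox{for all }i.
\end{equation}
(If $XG=0$, we take $p$ uniform.)

The Hanson--Wright inequality \cite{RV} states that, for a standard Gaussian vector $z$ and an absolute constant $c_{0}>0$,
\begin{equation}
\label{eq:HW}
\Pr\bigl[\,|z\T Hz-\tr H|>\theta\,\bigr]\leq
2\exp\bigl(-c_{0}\min\{\theta^{2}/\|H\|^{2},\ \theta/\|H\|_{2}\}\bigr).
\end{equation}
Finally, let $g=2k+1$, and let the columns of $Q$ be an orthonormal basis for the range of $XG$. The proof of \cite[Theorem 10.5]{HMT} gives
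\begin{equation}
\label{eq:HMT}
\E\|X-QQ\T X\|^{2}\leq\Bigl(1+\frac{k}{g-k-1}\Bigr)\tau_{k}(X)^{2}=2\,\tau_{k}(X)^{2}.
\end{equation}

\subsection{Sampling of rows}
Given probabilities $p_{i}$, a \textit{sampling matrix} $S$ has $c$ independent rows, each equal to $e_{i}\T/\sqrt{c\,p_{i}}$ with probability $p_{i}$. Clearly $\E\|SX\|^{2}\leq\|X\|^{2}$. Suppose that $U(i,:)=0$ or $X(i,:)=0$ whenever $p_{i}=0$. Then $U\T S\T SX$ is an average of $c$ independent terms with mean $U\T X$, so that, as in \cite{FKV},
\begin{equation}
\label{eq:AMM}
\E\|U\T S\T SX-U\T X\|^{2}\leq\frac1c\sum_{p_{i}>0}\frac{\|U(i,:)\|^{2}\,\|X(i,:)\|^{2}}{p_{i}}.
\end{equation}
If $U$ has $d$ orthonormal columns and $p_{i}=\|U(i,:)\|^{2}/d$, the matrix Chernoff bound \cite{Tropp} gives
\begin{equation}
\label{eq:chernoff}
\Pr\bigl[\,\|SU\|_{2}^{2}>2\,\bigr]\leq d\,e^{-c/(3d)}.
\end{equation}

The following lemma takes the place of the interpolatory decomposition used in \cite{M08}. It is a randomized form of the barrier argument of Batson, Spielman and Srivastava \cite{BSS}; see \cite{CP,CD} for results of this kind. We include a proof in order to record the cost.

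\begin{lemma}
\label{lem:interp}
Let $Q$ be an $n\times r$ matrix with orthonormal columns. In $O(nr+r^{4})$ expected operations, one can draw an $r\times n$ matrix $W$ with at most $4r$ nonzero columns such that $WQ=I$, and $\E\|Wv\|^{2}\leq4\|v\|^{2}$ for every fixed $v$.
\end{lemma}

\begin{proof}
Let $q_{i}\T$ be the rows of $Q$. Starting from $H=rI$, we maintain a positive definite $H$ with $\tr H^{-1}=1$; in particular $H\succeq I$. Put $Y=H^{-1}$ and $Z=(H-\frac12I)^{-1}$, so that $Z-Y=\frac12ZY$, and define
$$
\kappa_{i}=\frac{q_{i}\T Z^{2}q_{i}}{\tr Z-\tr Y}-q_{i}\T Zq_{i}.
$$
Since $\sum_{i}q_{i}q_{i}\T=I$ and $Z^{2}=ZY+\frac12Z^{2}Y$,
$$
\sum_{i}\kappa_{i}=2+\frac{\tr(Z^{2}Y)}{\tr(ZY)}-1-\tfrac12\tr(ZY)\geq1,
$$
where we used $\tr(ZY)^{2}\leq\tr(Y)\tr(Z^{2}Y)$. Draw $i$ with probability proportional to $\max(\kappa_{i},0)$, add $1/\kappa_{i}$ to a weight $w_{i}$ that is initially zero, and replace $H$ by $H-\frac12I+q_{i}q_{i}\T/\kappa_{i}$. By the Sherman--Morrison formula, $\tr H^{-1}$ is again $1$. Each weight increases by at most $1$ in expectation.

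After $4r$ steps, $\sum_{i}w_{i}q_{i}q_{i}\T=H+rI$. Thus $D=\diag(w_{i}/r)$ satisfies $Q\T DQ\succeq I$ and $\E D\preceq4I$. The matrix $W=(Q\T DQ)^{-1}Q\T D$ has $\|Wv\|^{2}\leq v\T Dv$, as required.

As for the cost, $Z\preceq2Y$ gives $\tr Z-\tr Y\geq\frac14\|Z\|_{2}^{2}$, and hence $\kappa_{i}\leq4\|q_{i}\|^{2}$. We propose $i$ with probability $\|q_{i}\|^{2}/r$, from a precomputed table, and accept it with probability $\max(\kappa_{i},0)/(4\|q_{i}\|^{2})$. A step takes at most $4r$ proposals on average, at a cost of $O(r^{2})$ each.
\end{proof}

\subsection{Butterfly matrices}
\label{sec:bfdef}
We use the conventions of \cite{Per}. Let $N=2^{L+1}k$. For $\ell=0,\dots,L$, split $[1,\dots,N]$ into $2^{\ell}$ equal \textit{intervals of level} $\ell$. A \textit{block of level} $\ell$ is a pair $(I,J)$ of intervals of levels $\ell$ and $L-\ell$. The blocks of each level tile the matrix.

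\begin{definition}
The class $\cB_{k}$ of \textit{butterfly matrices} of rank $k$ consists of all $B$ such that $B(I,J)$ has rank at most $k$ for every block $(I,J)$.
\end{definition}

For every $X$ and every level, the definition implies that
\begin{equation}
\label{eq:tails}
\sum_{(I,J)\text{ of level }\ell}\tau_{k}\bigl(X(I,J)\bigr)^{2}\leq\dist(X,\cB_{k})^{2}.
\end{equation}

An explicitly given $X$ can be compressed by the following \textit{sweep} over $\ell=L,L-1,\dots,0$; \textit{cf.}~\cite{MB,OWR}. For a block $(I,J)$ of level $L$, let $E$ be the $2k\times2k$ identity. For any other block, let $E=\diag(U_{I_{1},J'},U_{I_{2},J'})$, where $I_{1},I_{2}$ are the halves of $I$ and $J'$ is the parent of $J$. Let the $2k\times k$ matrix $\hat{U}_{I,J}$ hold $k$ leading left singular vectors of $E\T X(I,J)$, and set $U_{I,J}=E\,\hat{U}_{I,J}$. The result $B$ of the sweep equals $U_{I,J}U_{I,J}\T X(I,J)$ on each block of level $0$.

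The matrices $\hat{U}_{I,J}$ and the final coefficients $U_{I,J}\T X(I,J)$ represent $B$ as a product of $L+2$ sparse factors with $O(Nk)$ nonzeros each. Only the coefficients need be passed from one level to the next. A level costs $O(k)$ operations per coefficient, and halves their number. The following error bound is essentially that of \cite{Le,Per}.

\begin{lemma}
\label{lem:sweep}
The result of the sweep lies in $\cB_{k}$, and $\|X-B\|\leq\sqrt{L+1}\,\dist(X,\cB_{k})$.
\end{lemma}

\begin{proof}
Let $\Phi_{\ell}$ be the orthogonal projection on the space of $N\times N$ matrices that multiplies each block of level $\ell$ from the left by $U_{I,J}U_{I,J}\T$. Let $\Phi_{L+1}$ be the identity. On a block of level $\ell$, the map $\Phi_{\ell+1}$ is multiplication by $EE\T$. Hence the ranges of the projections are nested. The matrix $B=\Phi_{0}X$ lies in all of them, so $B\in\cB_{k}$. Moreover, $\|X-B\|^{2}=\sum_{\ell}\|(\Phi_{\ell+1}-\Phi_{\ell})X\|^{2}$. A block contributes $\tau_{k}(E\T X(I,J))^{2}\leq\tau_{k}(X(I,J))^{2}$ to this sum, and (\ref{eq:tails}) applies.
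\end{proof}

\section{Approximation from an arbitrary family}
\label{sec:general}

In this section we establish (\ref{eq:law}).

\begin{thm}
\label{thm:main}
Let $\cF$ be a nonempty set of at most $e^{s}$ matrices of size $N\times N$, let $m$ be an integer with $1\leq m\leq\sqrt{s}$, and let $0<\varepsilon,\delta<1/2$. There is a randomized algorithm that, for every $A$, returns $B\in\cF$ with
$$
\|A-B\|\leq(1+\varepsilon)\dist(A,\cF)+\delta\,\|A\|
$$
with probability at least $0.99$. It uses at most $\lambda\,m$ products and $\lambda\,s^{2}/m^{2}$ entries, where $\lambda=(\varepsilon^{-1}\log(N/\delta))^{C}$ and $C$ is an absolute constant.
\end{thm}

We may assume that $s/m\leq N$, since otherwise all of $A$ can be read. In this section $0<\varepsilon,\gamma<1/2$, and $\tO$ hides a fixed power of $\varepsilon^{-1}\gamma^{-1}\log N$. A \textit{test set} is a known set $\cZ$ of at most $e^{s}$ matrices of norm at most $1$. The theorem will follow from a statement about inner products.

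\begin{thm}
\label{thm:ip}
Let $\|A\|\leq1$ and let $\cZ$ be a test set. From $\tO(m)$ products and $\tO(s^{2}/m^{2})$ entries, one can compute a matrix $\hat{A}$ such that, with probability at least $1-\gamma$,
$$
|\ip{A-\hat{A}}{Z}|\leq\varepsilon\qquad\mbox{for all }Z\in\cZ.
$$
\end{thm}

The idea is to split each test into a part of rank about $s/m$ and a remainder of small operator norm. Products alone handle the remainders (Section \ref{sec:flat}). The low-rank parts could be handled if they all had the same row space (Section \ref{sec:common}). They do not, but one can compute a single space of dimension about $s/m$ that serves any given test with high probability (Section \ref{sec:find}). That is enough to drive an iteration (Section \ref{sec:iterate}).

\subsection{Tests of small operator norm}
\label{sec:flat}

\begin{lemma}
\label{lem:flat}
There is an integer $h=\tO(s/m)$ with the following property. Let $\|X\|\leq1$, let $\cZ$ be a test set whose members satisfy $\|Z\|_{2}\leq h^{-1/2}$, and let $G$ be an $N\times m$ standard Gaussian matrix. With probability at least $1-\gamma$,
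$$
\bigl|\tfrac1m\ip{XG}{ZG}-\ip{X}{Z}\bigr|\leq\varepsilon\qquad\mbox{for all }Z\in\cZ.
$$
\end{lemma}

\begin{proof}
Put $r=\lceil s/m\rceil$ and $h=\kappa r$, where $\kappa=\lceil C_{1}\varepsilon^{-2}\gamma^{-2}\rceil$ for a large constant $C_{1}$. Let $V$ hold $r$ leading right singular vectors of $X$. Write $X_{1}=XVV\T$ and $X_{2}=X-X_{1}$, so that $\|X_{2}\|_{2}\leq r^{-1/2}$. Likewise write $Z_{1}=ZVV\T$ and $Z_{2}=Z-Z_{1}$. The error is
$$
\Bigl[\tfrac1m\ip{X_{1}G}{Z_{1}G}-\ip{X_{1}}{Z_{1}}\Bigr]
+\tfrac1m\ip{X_{1}G}{Z_{2}G}
+\Bigl[\tfrac1m\ip{X_{2}G}{ZG}-\ip{X_{2}}{Z}\Bigr].
$$
With probability at least $1-\gamma/2$, we have $\|X_{1}G\|^{2}\leq4m/\gamma$ and $\|V\T G\|^{2}\leq4rm/\gamma$. This event depends only on $V\T G$, and does not involve $Z$. On this event, the first term has modulus at most $(4/\gamma+1)\sqrt{r/h}\leq\varepsilon/3$ for every test.

Condition on a value of $V\T G$ in the event. The second term is then a centered Gaussian variable with variance
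$$
\|Z_{2}\T X_{1}G\|^{2}/m^{2}\leq4/(\gamma hm)\leq4/(\gamma\kappa s).
$$
The third term is a centered quadratic form in $G$, whose matrix $H$ consists of $m$ diagonal copies of $X_{2}\T Z/m$. Here $\|H\|^{2}\leq1/(hm)\leq1/(\kappa s)$, and $\|H\|_{2}\leq1/(m\sqrt{rh})\leq1/(\sqrt{\kappa}\,s)$. By the Gaussian tail bound and (\ref{eq:HW}), each of these two terms exceeds $\varepsilon/3$ in modulus with probability at most $2\exp(-c_{1}\sqrt{C_{1}}\,s/\gamma)$, where $c_{1}>0$ is absolute. For large $C_{1}$, the sum of these probabilities over $\cZ$ is at most $\gamma/2$.
\end{proof}

\subsection{Tests with a common row space}
\label{sec:common}
The next lemma is where products are traded for entries. The products give a crude estimate of every entry in a few columns, and subtracting this estimate reduces the variance bound for entry sampling by a factor $m$.

\begin{lemma}
\label{lem:common}
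Let $X$ have $N$ rows and satisfy $\|X\|\leq1$. Let $\cZ$ be a test set whose members have all their rows in one subspace of dimension $d=\tO(N)$. From $\tO(m)$ products and $\tO(s+sd/m)$ entries, one can with probability at least $1-\gamma$ estimate all the numbers $\ip{X}{Z}$, $Z\in\cZ$, to within $\varepsilon$.
\end{lemma}

\begin{proof}
Let the columns of $P$ be an orthonormal basis for the subspace. Draw a sampling matrix $S$ with $c$ rows from the probabilities $\|P(j,:)\|^{2}/d$, and put $T=XS\T$. Since $Z=ZPP\T$,
$$
|\ip{T}{ZS\T}-\ip{X}{Z}|=|\ip{XS\T SP-XP}{ZP}|\leq\|XS\T SP-XP\|.
$$
The right side does not depend on $Z$, and has mean square at most $d/c$ by (\ref{eq:AMM}). By Markov's inequality and (\ref{eq:chernoff}), we can choose $c=\tO(d)$ so that the following hold with probability at least $1-\gamma/2$: the right side is at most $\varepsilon/2$, $\|T\|^{2}\leq6/\gamma$, and $\|SP\|_{2}^{2}\leq2$. It remains to estimate $\ip{T}{W}$ to within $\varepsilon/2$ for the matrices $W=ZS\T$, all of which satisfy $\|W\|^{2}\leq2$.

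Let $G$ be a $c\times g$ Gaussian matrix with $g=O(m\log(Nc/\gamma))$. Evaluate $TG$ and form $H=TGG\T/g$. By (\ref{eq:JL}), with probability at least $1-\gamma/4$,
$$
|T(i,j)-H(i,j)|\leq\|T(i,:)\|/\sqrt{m}\qquad\mbox{for all }i,j,
$$
and the probabilities $p_{i}$ computed from $TG$ satisfy (\ref{eq:rowprob}) for $T$. Now draw $i$ from $p$, draw $j$ uniformly, read $T(i,j)$, and set
$$
\xi_{W}=\ip{H}{W}+\frac{c}{p_{i}}\bigl(T(i,j)-H(i,j)\bigr)\,W(i,j).
$$
Rows with $p_{i}=0$ vanish in both $T$ and $H$. So $\xi_{W}$ has mean $\ip{T}{W}$, and its variance is at most
$$
\sum_{i,j:\ p_{i}>0}\frac{c}{p_{i}}\,\frac{\|T(i,:)\|^{2}}{m}\,W(i,j)^{2}
\leq\frac{3c}{m}\,\|T\|^{2}\|W\|^{2}=\tO(d/m).
$$
An average of $\tO(1+d/m)$ independent copies is accurate to $\varepsilon/2$ with probability at least $3/4$. The median of $O(s+\log(1/\gamma))$ such averages fails with probability at most $\gamma e^{-s}/4$. The same entries are used for every $W$, and a union bound finishes the proof.
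\end{proof}

\subsection{Construction of a common row space}
\label{sec:find}
A sample of rows of $X$ would supply the space that we need, but reading whole rows is too expensive. We use instead the rows of matrices that the tests cannot distinguish from the sample.

\begin{lemma}
\label{lem:find}
Let $X$ be $N\times N$ with $\|X\|\leq1$, and let $\cZ$ be a test set whose members have rank at most $h=\tO(N)$. From $\tO(m)$ products and $\tO(s+sh/m)$ entries, one can compute a symmetric matrix $M$ of rank $\tO(h)$, with $0\preceq M\preceq I$, such that for each fixed $Z\in\cZ$,
$$
\Pr\bigl[\,|\ip{X}{Z-ZM}|>\varepsilon\,\bigr]\leq\gamma.
$$
\end{lemma}

\begin{proof}
Set
$$
b=\sqrt{5/\gamma},\qquad\theta=\varepsilon/(6b^{2}),\qquad n=\lceil\theta^{-2}\rceil,\qquad c=\lceil60h/(\gamma\varepsilon^{2})\rceil.
$$
Compute probabilities that satisfy (\ref{eq:rowprob}), with failure probability $\gamma/5$. Draw from them a sampling matrix $S$ with $c$ rows, and put $R=SX/b$. Let $\mathcal{W}$ consist of those matrices $SZ/b$, $Z\in\cZ$, that have norm at most $1$.

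Starting from $\Pi_{0}=0$, we build an increasing sequence of orthogonal projections. For $t=0,\dots,n-1$, do the following.
\begin{enumerate}
\item Estimate $\ip{R}{W(I-\Pi_{t})}$ for all $W\in\mathcal{W}$ to within $\theta$, with failure probability $\gamma/(5n)$. To do so, apply Lemma \ref{lem:common} to $R\T$, with $d=c$ and fresh random numbers.
\item Choose a $c\times N$ matrix $R_{t}$ with $\|R_{t}\|\leq1$ such that every $\ip{R_{t}}{W(I-\Pi_{t})}$ is within $\theta$ of the corresponding estimate. If there is none, set $R_{t}=0$.
\item Let $\Pi_{t+1}$ project onto the sum of the range of $\Pi_{t}$ and the row space of $R_{t}$.
\end{enumerate}
Return $M=\frac1n\sum_{t<n}\Pi_{t}$. Its rank is at most $nc$, and the cost is as stated.

Fix $Z\in\cZ$, and let $U$ hold an orthonormal basis for its column space. When (\ref{eq:rowprob}) holds, (\ref{eq:AMM}) gives $\E\|U\T S\T SX-U\T X\|^{2}\leq3h/c$. By Markov's inequality, each of the bounds
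$$
\|SX\|\leq b,\qquad\|SZ\|\leq b,\qquad\|U\T S\T SX-U\T X\|\leq\varepsilon/2
$$
then fails with probability at most $\gamma/5$. So with probability at least $1-\gamma$, all three hold and all estimates in step (1) are accurate. Assume this. Then $W=SZ/b$ belongs to $\mathcal{W}$, and $R$ itself is an admissible choice in step (2). Since $R_{t}=R_{t}\Pi_{t+1}$,
$$
|\ip{R}{W(I-\Pi_{t})}|\leq2\theta+|\ip{R_{t}}{W(\Pi_{t+1}-\Pi_{t})}|\leq2\theta+\|W(\Pi_{t+1}-\Pi_{t})\|.
$$
The projections $\Pi_{t+1}-\Pi_{t}$ are mutually orthogonal, so the squares of the last norms sum to at most $1$. Averaging over $t$ gives $|\ip{R}{W(I-M)}|\leq2\theta+n^{-1/2}\leq3\theta$. That is,
$$
|\ip{SX}{SZ(I-M)}|\leq\varepsilon/2.
$$
Finally, $Z=UU\T Z$, and therefore
$$
|\ip{SX}{SZ(I-M)}-\ip{X}{Z(I-M)}|=|\ip{U\T S\T SX-U\T X}{U\T Z(I-M)}|\leq\varepsilon/2.
$$
This last bound holds for all $0\preceq M\preceq I$ at once, so the dependence of $M$ on $S$ does no harm.
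\end{proof}

\subsection{The complete scheme}
\label{sec:iterate}
Lemma \ref{lem:find} need not succeed for all tests simultaneously. Algorithm 1 requires it to succeed only for the test on which the current error is largest.

\begin{figure}[ht]
\fbox{\begin{minipage}{0.96\textwidth}
\textit{Input:} Products and entries of $A$, where $\|A\|\leq1$. A test set $\cZ$.\\
\textit{Output:} A matrix $\hat{A}$ with $|\ip{A-\hat{A}}{Z}|\leq\varepsilon$ for all $Z\in\cZ$.

\rule{\textwidth}{0.6pt}

Set $n=\lfloor16/\varepsilon^{2}\rfloor+1$. Each lemma is used with failure probability $\gamma/(3n)$.\\
Take $h$ from Lemma \ref{lem:flat}, for the accuracy $\varepsilon/8$.\\
Split each test as $Z=Z^{\rm top}+Z^{\rm rest}$, where $Z^{\rm top}$ is its SVD truncated to rank $h$.\\
Set $\hat{A}=0$, and repeat at most $n$ times, with $X=A-\hat{A}$:
\begin{enumerate}
\item Compute $M$ by Lemma \ref{lem:find} for the tests $Z^{\rm top}$, with accuracy $\varepsilon/4$.
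\item Estimate all $\ip{X}{Z^{\rm top}M}$ by Lemma \ref{lem:common}, and all $\ip{X}{Z^{\rm rest}}$ by Lemma \ref{lem:flat}, with accuracy $\varepsilon/8$. Let $e_{Z}$ be the sum of the two estimates.
\item If $|e_{Z}|<\varepsilon/2$ for every $Z$, stop. Otherwise pick $Z$ with $|e_{Z}|\geq\varepsilon/2$, and add $\frac{\varepsilon}{4}\,{\rm sign}(e_{Z})\,(Z^{\rm top}M+Z^{\rm rest})$ to $\hat{A}$.
\end{enumerate}
\end{minipage}}

\vspace{2mm}

\textsc{Algorithm 1:} Estimating $e^{s}$ inner products.
\end{figure}

\begin{proof}[Proof of Theorem \ref{thm:ip}]
We have $\|Z^{\rm rest}\|_{2}\leq h^{-1/2}$, and the rows of every $Z^{\rm top}M$ lie in the range of $M$. So the three lemmas apply as long as $\|X\|\leq1$. The matrix $Z'=Z^{\rm top}M+Z^{\rm rest}$ has norm at most $1$, because its two terms have orthogonal column spaces.

At the start of a round, fix a test $Z_{*}$ that maximizes $|\ip{X}{Z}|$. Except with probability $\gamma/n$, the round produces
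$$
|\ip{X}{Z_{*}-Z_{*}'}|\leq\varepsilon/4,\qquad\mbox{and}\qquad|e_{Z}-\ip{X}{Z'}|\leq\varepsilon/4\quad\mbox{for all }Z.
$$
If the algorithm then stops, we get $|\ip{X}{Z_{*}}|\leq\varepsilon$, as required. If it does not, the chosen test has ${\rm sign}(e_{Z})\ip{X}{Z'}\geq\varepsilon/4$. The update then lowers $\|X\|^{2}$ by at least $\varepsilon^{2}/8-\varepsilon^{2}/16=\varepsilon^{2}/16$. This preserves $\|X\|\leq1$, and cannot happen $n$ times.

A round uses $\tO(m)$ products and $\tO(s+sh/m)$ entries. The latter number is $\tO(s^{2}/m^{2})$, since $h=\tO(s/m)$ and $m^{2}\leq s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\eta=\dist(A,\cF)$ be attained at $B_{*}$, and put $\theta=\varepsilon/20$. Suppose that we have an approximation $B_{0}$, with error $y=\|A-B_{0}\|$. By (\ref{eq:JL}), a logarithmic number of products yields a number between $y$ and $2y$. After rescaling by it, Theorem \ref{thm:ip} gives estimates $e_{B}$ with
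$$
|e_{B}-\ip{A-B_{0}}{B-B_{0}}|\leq\theta\,y\,\|B-B_{0}\|\qquad\mbox{for all }B\in\cF.
$$
(If the number is zero, take $e_{B}=0$.) Let $B_{1}\in\cF$ minimize $\|B-B_{0}\|^{2}-2e_{B}$, which is an estimate of $\|A-B\|^{2}-y^{2}$. Comparing with $B_{*}$, we find that $x=\|A-B_{1}\|$ satisfies
$$
x^{2}\leq\eta^{2}+2\theta y\,\bigl((x+y)+(\eta+y)\bigr)\leq\eta^{2}+\theta\,(x^{2}+\eta^{2}+6y^{2}).
$$
With $\zeta=\eta^{2}(1+\theta)/(1-7\theta)\leq(1+\varepsilon)\eta^{2}$, this reads
$$
x^{2}-\zeta\leq\frac{6\theta}{1-\theta}\,(y^{2}-\zeta),\qquad\mbox{where}\quad\frac{6\theta}{1-\theta}\leq\frac14.
$$
Start from $B_{0}=0$ and repeat the step $\lceil\log_{2}(1/\delta)\rceil$ times, with $\gamma$ a small multiple of $1/\log(1/\delta)$. The final squared error is at most $\zeta+\delta^{2}\|A\|^{2}$.
\end{proof}

\subsection{Matrices that can be applied rapidly}
A \textit{program of length} $w\geq N$ starts from the coordinates of $x\in\mathbb{R}^{N}$ and executes $w$ instructions $v\leftarrow\alpha v'+\beta v''$. Here $v'$ and $v''$ are earlier values, and $\alpha$ and $\beta$ are $b$-bit constants. The program designates $N$ values as its output, and so computes $Bx$ for some matrix $B$. There are $\exp(O(w(b+\log w)))$ such programs, and Theorem \ref{thm:main} gives the following.

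\begin{cor}
\label{cor:programs}
Let $w/N$, $b$ and $\log(1/\delta)$ be bounded by fixed powers of $\log N$. Suppose that some program of length $w$ computes a matrix within $\delta\|A\|$ of $A$. Then a program of length $w$ with error at most $3\delta\|A\|$ can be found, with probability at least $0.99$, from $N^{1/3}\log^{O(1)}N$ products and $N^{4/3}\log^{O(1)}N$ entries.
\end{cor}

\section{Fast computation of butterfly approximations}
\label{sec:bf}

The scheme of Section \ref{sec:general} examines every member of $\cF$. For butterfly matrices, the same trade-off is reached by a direct method whose arithmetic cost is essentially that of handling the data.

\begin{thm}
\label{thm:bf}
Let $N=2^{L+1}k$, and let $t=2^{a}$ for an integer $0\leq a\leq L/2$. For every $N\times N$ matrix $A$, Algorithm 2 returns a matrix $B\in\cB_{k}$ in factored form with
$$
\E\|A-B\|^{2}\leq400\,(L+1)\,\dist(A,\cB_{k})^{2}.
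$$
It uses $2(2k+1)\,t$ products, at most $36\,N^{2}/t^{2}$ entries, and an expected number
$O(k^{2}Nt+kN^{2}/t^{2}+k^{3}N)$ of further operations.
\end{thm}

The choice $a=\lfloor L/3\rfloor$ gives (\ref{eq:bfcost}). If $A\in\cB_{k}$, then $B=A$ with probability one.

\subsection{The scheme}
Call the intervals of level $a$ \textit{long}, and those of level $L-a$ \textit{short}. We write $\sigma,\omega$ for short intervals and $I,J$ for long ones. Every pair $(\sigma,J)$ is a block, and so is every pair $(I,\omega)$. There are only $t$ long intervals, so $O(kt)$ products sample the column spaces of all $A(\sigma,J)$ and the row spaces of all $A(I,\omega)$.

A tile $A(\sigma,\omega)$, of size $2kt\times2kt$, lies in one block of each kind. We therefore know bases for both its columns and its rows. As observed in \cite[Remark 2.4]{M08}, a matrix with known bases is determined by a submatrix of size $O(k)\times O(k)$. Hence only a fraction $O(1/t^{2})$ of each tile needs to be read.

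\begin{figure}[ht]
\fbox{\begin{minipage}{0.96\textwidth}
\textit{Input:} Products and entries of $A$. The rank $k$ and the parameter $t=2^{a}$.\\
\textit{Output:} The sparse factors of a matrix $B\in\cB_{k}$.

\rule{\textwidth}{0.6pt}

\begin{enumerate}
\item For each long $J$, apply $A$ to $2k+1$ Gaussian vectors supported on $J$. For each short $\sigma$, let $Q_{\sigma J}$ hold an orthonormal basis for the span of the results restricted to $\sigma$. Draw $W_{\sigma J}$ from $Q_{\sigma J}$ by Lemma \ref{lem:interp}.
\item Do the same for $A\T$, with independent random numbers. For each long $I$ and short $\omega$, this gives a basis $P_{I\omega}$ for the sampled row space of $A(I,\omega)$, and a left inverse $W'_{I\omega}$ of it.
\item For all short $\sigma\subset I$ and $\omega\subset J$, evaluate
$$
C_{\sigma\omega}=W_{\sigma J}\,A(\sigma,\omega)\,(W'_{I\omega})\T,
$$
reading only the entries that meet nonzero columns of both $W_{\sigma J}$ and $W'_{I\omega}$.
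\item Apply the sweep of Section \ref{sec:bfdef} to the matrix $\tilde{A}$ with tiles
$\tilde{A}(\sigma,\omega)=Q_{\sigma J}\,C_{\sigma\omega}\,P_{I\omega}\T$, in the manner described in Section \ref{sec:cost}.
\end{enumerate}
\end{minipage}}

\vspace{2mm}

\textsc{Algorithm 2:} Computing a butterfly factorization from products and entries.
\end{figure}

\subsection{Proof of the error bound}
Let $\eta=\dist(A,\cB_{k})$, and define the oblique projections $F_{\sigma J}=Q_{\sigma J}W_{\sigma J}$ and $F'_{I\omega}=P_{I\omega}W'_{I\omega}$. Drop the subscripts for a moment, and let $v_{\perp}=v-QQ\T v$. Since $WQ=I$, we have $v-Fv=v_{\perp}-QWv_{\perp}$, and these two terms are orthogonal. Conditionally on $Q$, Lemma \ref{lem:interp} therefore gives
$$
\E\|v-Fv\|^{2}\leq5\,\|v_{\perp}\|^{2},\qquad\E\|Fv\|^{2}\leq4\,\|v\|^{2}.
$$
The first bound, together with (\ref{eq:HMT}) and (\ref{eq:tails}), yields
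$$
\E\sum_{\sigma,J}\|A(\sigma,J)-F_{\sigma J}A(\sigma,J)\|^{2}\leq10\,\eta^{2},\qquad
\E\sum_{I,\omega}\|A(I,\omega)-A(I,\omega)(F'_{I\omega})\T\|^{2}\leq10\,\eta^{2}.
$$
On a tile $X=A(\sigma,\omega)$, the error of $\tilde{A}$ is
$$
X-FX(F')\T=(X-FX)+F\,\bigl(X-X(F')\T\bigr).
$$
Assembled over all tiles, the first terms form a matrix of mean squared norm at most $10\eta^{2}$. Since $F$ is independent of $F'$, the second terms form one of mean squared norm at most $40\eta^{2}$. Thus $(\E\|A-\tilde{A}\|^{2})^{1/2}\leq3\sqrt{10}\,\eta$. By Lemma \ref{lem:sweep},
$$
\|A-B\|\leq\|A-\tilde{A}\|+\sqrt{L+1}\,\bigl(\eta+\|A-\tilde{A}\|\bigr).
$$
The stated bound follows, because $1+6\sqrt{10}<20$.

\subsection{Proof of the cost bound}
\label{sec:cost}
Steps (1) and (2) use $2(2k+1)t$ products. They treat $N/k$ matrices of size $2kt\times O(k)$, at a total expected cost of $O(k^{2}Nt+k^{3}N)$. In step (3) there are $N^{2}/(2kt)^{2}$ tiles. Each needs at most $16(2k+1)^{2}\leq144k^{2}$ entries and $O(k^{3})$ operations.

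Step (4) must be carried out without forming $\tilde{A}$. We divide the levels into three groups.

\textit{Levels $\ell\geq L-a$.} The rows of a block lie in one short interval, and its columns are a union of long intervals. The left singular vectors in the sweep thus depend only on the Gram matrices
$$
\tilde{A}(\sigma,J)\,\tilde{A}(\sigma,J)\T=Q_{\sigma J}\Bigl(\sum_{\omega\subset J}C_{\sigma\omega}C_{\sigma\omega}\T\Bigr)Q_{\sigma J}\T.
$$
Factor each middle sum as $R_{\sigma J}R_{\sigma J}\T$ with $R_{\sigma J}$ square, at a total cost of $O(kN^{2}/t^{2})$. Run these levels with $Q_{\sigma J}R_{\sigma J}$ in place of $\tilde{A}(\sigma,J)$. Apply the same transformations to the matrices $Q_{\sigma J}$, to obtain $U_{\sigma,J}\T Q_{\sigma J}$. Both arrays hold $O(Nkt)$ numbers, so the cost is $O(k^{2}Nt)$.

\textit{Levels $L-a>\ell\geq a$.} The incoming coefficients of a tile are $(U_{\sigma,J}\T Q_{\sigma J})\,C_{\sigma\omega}\,P_{I\omega}\T$. The rows of a block now lie in one long interval $I$, and its columns are a union of short intervals. The factor $P_{I\omega}\T$ has orthonormal rows and is common to all $\sigma\subset I$. It can therefore be left out without changing any left singular vectors. The remaining array holds $O(N^{2}/t^{2})$ numbers, so the cost is $O(kN^{2}/t^{2})$.

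\textit{Levels $\ell<a$.} Restore the factors $P_{I\omega}\T$. The coefficients of level $a$ are then an explicit array of $Nkt$ numbers, and the sweep finishes in $O(k^{2}Nt)$ operations.

This completes the proof of Theorem \ref{thm:bf}. \qed

\begin{remark}
All the products can be requested in one batch, and all the entries in a second. For fixed $k$ and $a=\lfloor L/3\rfloor$, the storage is $O(N^{4/3})$. The product-only method of \cite{Per} needs less storage, nearly linear in $N$, and has a proven error factor $O(N^{1/4})$.
\end{remark}

\begin{remark}
The real and imaginary parts of a complex butterfly matrix of rank $k$ are real butterfly matrices of rank $2k$. The method therefore also applies to complex kernels, at the price of a constant factor in the rank.
\end{remark}

\section{Optimality of the trade-off}

Fix $\Gamma\geq1$ and set $K=\max(\Gamma N,100)$. We say that an algorithm \textit{approximates from} $\cF$ if, for every $A$, it returns with probability at least $2/3$ a matrix $\hat{A}$ such that
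\begin{equation}
\label{eq:weak}
\|A-\hat{A}\|\leq\Gamma\,\dist(A,\cF)+K^{-102}\,\|A\|.
\end{equation}
The output need not belong to $\cF$. An algorithm that approximates from $\cF$ therefore also approximates from every subset of $\cF$. The algorithms of Theorems \ref{thm:main} and \ref{thm:bf} meet this requirement with $\log K=O(\log N)$.

\begin{thm}
\label{thm:lower}
There is an absolute constant $c>0$ for which the following hold. Consider algorithms that use at most $m\geq1$ products and at most $q$ entries.
\begin{enumerate}
\item[(a)] For every $1\leq s\leq N^{2}$, there is a family $\cF$ of at most $e^{s}$ matrices such that any algorithm that approximates from $\cF$ with $m\leq c\sqrt{s}/\log^{2}K$ has
$$
q\geq c\,\min\Bigl\{N^{2},\ \frac{s^{2}}{m^{2}\log^{4}K}\Bigr\}.
$$
\item[(b)] Let $N=2^{L+1}k$ and $n=2^{L}$. Any algorithm that approximates from $\cB_{k}$ with $m\leq c\sqrt{n}/\log^{2}K$ has
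$$
q\geq\frac{c\,n^{2}}{m^{2}\log^{4}K}.
$$
\end{enumerate}
In particular, if $k$ is fixed and $\Gamma\leq N^{O(1)}$, then approximation from $\cB_{k}$ requires
$mN+q=\Omega\bigl((N/\log N)^{4/3}\bigr)$.
\end{thm}

The hard matrices have a few large entries scattered over a $d\times d$ submatrix, on a background of noise. Lower bounds for adaptive sparse recovery, such as \cite{PW}, charge all measurements equally. Here the entries read far outnumber the large entries. One also cannot bound the information in a product at the time it is computed, since reading entries later removes their noise from that product and exposes more of it. We avoid counting information, and ask instead how the probability of reading an entry responds to its size.

\subsection{Linear measurements and coordinate readings}

\begin{lemma}
\label{lem:read}
Suppose that a deterministic adaptive algorithm makes at most $M$ arbitrary linear measurements of a vector $x$. In addition, and in any order, it reads a set $\cR$ of coordinates. Let $x_{j}=e^{u_{j}}z_{j}$, where $z$ is standard Gaussian, and put $f_{j}(u)=\Pr[j\in\cR]$. Then for every $u$,
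$$
\sum_{j}\lambda_{j}(u)\leq M,\qquad\mbox{where}\quad\lambda_{j}(u)=\max\Bigl\{\frac{\partial f_{j}}{\partial u_{j}}(u),\ 0\Bigr\}.
$$
\end{lemma}

\begin{proof}
The inputs $x$ for which $j\notin\cR$ form a Borel set that does not depend on $u$. Differentiating the Gaussian density under the integral sign shows that $f_{j}$ is smooth, and that
$$
\frac{\partial f_{j}}{\partial u_{j}}=\E\bigl[\mathbf{1}_{j\notin\cR}\,(1-z_{j}^{2})\bigr].
$$
View all measurements and readings as linear functionals of $z$, and let $\Pi$ project onto their span. Given the answers, $\Pi z$ is known and $z-\Pi z$ is a standard Gaussian vector in the kernel of $\Pi$. This follows by induction: each functional is determined by the earlier answers, and it reveals at most one new coordinate of $z$ in a suitable orthonormal basis. The conditional mean of $z_{j}^{2}$ is therefore at least $1-\|\Pi e_{j}\|^{2}$. Since $\cR$ is determined by the answers,
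$$
\lambda_{j}(u)\leq\E\bigl[\mathbf{1}_{j\notin\cR}\,\|\Pi e_{j}\|^{2}\bigr].
$$
For $j\in\cR$ we have $\Pi e_{j}=e_{j}$. Hence $\sum_{j\notin\cR}\|\Pi e_{j}\|^{2}=\tr\Pi-|\cR|\leq M$.
\end{proof}

\subsection{Scattered entries in a submatrix}

\begin{prop}
\label{prop:lower}
Let $\Omega$ be the set of positions of a $d\times d$ submatrix. Take a graph on $\Omega$ in which every vertex has at most $\nu-1$ neighbors. Let $\cF$ consist of the integer matrices that are supported on an independent set of this graph and have entries of modulus at most $K^{101}$. If an algorithm approximates from $\cF$ with $m$ products and $q$ entries, and if
\begin{equation}
\label{eq:cond}
10^{4}\,\nu\,m\log K\leq d,
\end{equation}
then $q\geq d^{2}/10$.
\end{prop}

\begin{proof}
\textit{The input.} Let $p=1/(10\nu)$. Draw an independent set $\Lambda\subset\Omega$ with probability proportional to $p^{|\Lambda|}$. For any set $\Lambda_{0}$ and any $j\notin\Lambda_{0}$,
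\begin{equation}
\label{eq:hardcore}
\Pr[\Lambda=\Lambda_{0}\cup\{j\}]\leq p\,\Pr[\Lambda=\Lambda_{0}],
\end{equation}
with equality if $\Lambda_{0}$ contains no neighbor of $j$. The inequality gives $\Pr[j\in\Lambda]\leq p$ for every $j$. The case of equality then gives $\Pr[j\in\Lambda]\geq p\,(1-\nu p)=0.9\,p$.

Put $\rho=100\log K$. Let $u_{j}=0$ for $j\notin\Lambda$, and let the $u_{j}$ with $j\in\Lambda$ be independent and uniform on $[0,\rho]$. The matrix $A$ has entries $x_{j}=e^{u_{j}}z_{j}$ on $\Omega$, with $z$ standard Gaussian, and is zero elsewhere. One product amounts to $d$ linear measurements of $x$.

Extend the algorithm by a final step that reads every $j\in\Omega$ with $|\hat{A}_{j}|>2K^{2}$. Let $\cR$ be the set of all positions in $\Omega$ read by the extended algorithm.

\textit{What accuracy implies.} With probability at least $0.999$, all $|z_{j}|$ are at most $K$. In that case $\|A\|\leq K^{102}$. Rounding the entries on $\Lambda$ towards zero and discarding the others also shows that $\dist(A,\cF)\leq NK$. If (\ref{eq:weak}) holds as well, then $\|A-\hat{A}\|\leq K^{2}+1$. The final step then reads no position outside $\Lambda$, and it reads every position with $|x_{j}|>4K^{2}$.

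Given $j\in\Lambda$, we have $|x_{j}|>4K^{2}$ with probability at least
$$
\Pr[u_{j}\geq4\log K]\ \Pr[\,|z_{j}|>4/K^{2}]\geq0.95.
$$
For every input, (\ref{eq:weak}) holds with probability at least $2/3$. Consequently,
\begin{equation}
\label{eq:hits}
\E|\cR\cap\Lambda|\geq0.9\,p\cdot0.949\cdot\tfrac23\,d^{2}\geq0.56\,p\,d^{2},
\qquad
\E|\cR\setminus\Lambda|\leq q+0.34\,d^{2}.
\end{equation}

\textit{What the measurements allow.} Fix the random seed, and apply Lemma \ref{lem:read} with $M=md$. Write $u^{j,v}$ for $u$ with its $j$th coordinate replaced by $v$. Then
$$
f_{j}(u)\leq f_{j}(u^{j,0})+\int_{0}^{\rho}\lambda_{j}(u^{j,v})\,dv.
$$
Multiply by $\mathbf{1}_{j\in\Lambda}$ and take expectations. The law of $u^{j,0}$ given $\Lambda=\Lambda_{0}\cup\{j\}$ is the law of $u$ given $\Lambda=\Lambda_{0}$. So by (\ref{eq:hardcore}), the first term on the right contributes at most $p\,\Pr[j\in\cR\setminus\Lambda]$. Since $u_{j}$ is uniform when $j\in\Lambda$, the integral contributes $\rho\,\E[\mathbf{1}_{j\in\Lambda}\lambda_{j}(u)]$. Summing over $j$ and averaging over the seed, we obtain
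$$
\E|\cR\cap\Lambda|\leq p\,\E|\cR\setminus\Lambda|+\rho\,m\,d.
$$
With (\ref{eq:hits}), this gives $0.22\,d^{2}\leq q+1000\,\nu\,m\,d\log K$. By (\ref{eq:cond}), the last term is at most $d^{2}/10$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
For part (a), put $w=\lfloor s/(104\log K)\rfloor$. Let $\cF$ consist of all integer matrices with at most $w$ nonzero entries, each of modulus at most $K^{101}$. Then $|\cF|\leq(3N^{2}K^{101})^{w}\leq e^{s}$. Set
$$
\mu=2\cdot10^{4}\,m\log K,\qquad d=\min\{N,\ \lfloor w/\mu\rfloor\}.
$$
For small $c$, the assumptions $m\leq c\sqrt{s}/\log^{2}K$ and $s\leq N^{2}$ imply $w\geq s/(208\log K)$ and $d\geq\mu$. Split the positions of a $d\times d$ submatrix into at most $w$ groups of size at most $\nu=\lceil d^{2}/w\rceil$. Join two positions when they are in the same group. An independent set then has at most $w$ elements, so the family of Proposition \ref{prop:lower} is contained in $\cF$. Condition (\ref{eq:cond}) holds because
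$$
\tfrac12\mu\nu\leq\tfrac12\mu+\tfrac12\mu d^{2}/w\leq d.
$$
Hence $q\geq d^{2}/10$, which proves (a).

For part (b), let $t=2^{a}$ be the least power of two with $t\geq10^{4}\,L\,m\log K$. Then $t\leq4\cdot10^{4}\,m\log^{2}K\leq\sqrt{n}$ for small $c$. Select one row and one column from each interval of level $L-a$. These define a submatrix $\Omega$ of order $d=n/t$.

A block of level $\ell\geq L-a$ meets at most one selected row. A block of level $\ell\leq a$ meets at most one selected column. Any other block contains exactly $d^{2}/n=d/t$ positions of $\Omega$. Join two positions when they lie together in a block of this last kind. We may then take $\nu=Ld/t$, and (\ref{eq:cond}) holds by the choice of $t$. A matrix supported on an independent set has rank at most one in every block, so it belongs to $\cB_{k}$. Proposition \ref{prop:lower} gives $q\geq n^{2}/(10\,t^{2})$, which proves (b).

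For the last assertion, either $m\geq N^{1/3}/\log^{4/3}N$ and the term $mN$ suffices, or part (b) applies and gives the bound for $q$. \qed

\begin{remark}
For $s=N$, the matrices used in part (a) are computed by programs of length $O(N)$ with $O(\log N)$-bit constants. The pair of exponents in Corollary \ref{cor:programs} is therefore also optimal: neither can be lowered without raising the other.
\end{remark}

\begin{remark}
The upper and lower bounds agree in their powers of $N$, $s$ and $m$. They do not determine the logarithmic factors, the dependence on $\varepsilon$ in Theorem \ref{thm:main}, or the dependence on $k$ in Theorem \ref{thm:bf}. The lower bounds concern the worst case, and do not preclude faster methods for kernels with further analytic structure.
\end{remark}

\end{document}
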